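\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\q{\hfill\rule{0.5ex}{1.3ex}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\title{Strategyproof dynamic fair allocation with zero demands: an exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent \textbf{Abstract.} When every agent needs every resource, the dynamic {\it dominant resource fairness} (DRF) mechanism satisfies sharing incentives (SI), dynamic Pareto optimality (DPO) and strategyproofness (SP). Kash, Procaccia and Shah asked whether any mechanism does so when demands may be zero. We show that the answer is no, and find the exact threshold. Call a resource {\it optional} if the demand for it may be zero. For $n\geq 6$ agents, the three properties are compatible if and only if at most two resources are optional. With three optional resources, every mechanism satisfying SI and DPO has incentive ratio at least $n-4$, whereas $n$ is a trivial upper bound. For $n\geq 125$, dynamic envy-freeness can be added if and only if at most one resource is optional or there are at most two resources. With five or more optional resources, DPO and SP allow a guarantee of at most $25/\sqrt n$ times the equal share. In contrast, SI and SP are always compatible with the requirement that each agent demand a resource whose utilization is at least $1/4$. This constant cannot be raised to $7/8$ if $n\geq 131$ and five or more resources are optional.

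\section{Introduction}

The users of a computing cluster share several resources and need them in different proportions. The standard way to divide such a cluster is the {\it dominant resource fairness} (DRF) mechanism of Ghodsi et al.\ \cite{Ghodsi11}. Some resources, such as CPUs and memory, are needed by every task. Others, such as GPUs, are of no use to many tasks. Parkes, Procaccia and Shah \cite{Parkes15} showed that these zero demands cause no difficulty when all agents are present from the start: DRF remains fair, efficient and strategyproof.

Kash, Procaccia and Shah \cite{Kash14} introduced a model in which agents arrive one by one and allocated resources cannot be taken back. For positive demands, their dynamic DRF mechanism satisfies {\it sharing incentives} (SI), {\it dynamic Pareto optimality} (DPO), {\it strategyproofness} (SP) and {\it dynamic envy-freeness} (DEF). Li et al.\ \cite{Li15} analyzed its competitive ratios and gave a linear-time implementation, again for positive demands. Jiang et al.\ \cite{Jiang26} recently studied learned trade-offs between fairness and utility for arriving agents. In a different line of work, the demands themselves change from round to round. There, Freeman et al.\ \cite{Freeman18} studied the conflict between efficiency and incentives for one resource. Fikioris, Agarwal and Tardos \cite{Fikioris21} bounded the gain from manipulating a version of DRF, and found that over-reporting can pay when agents use only some of the resources.

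Positivity is essential to the analysis in \cite{Kash14}. The authors noted that dynamic DRF is not SP once zero demands are allowed, and left open whether {\it any} mechanism then satisfies SI, DPO and SP. To our knowledge the question has remained open. The results for changing demands do not answer it, since an agent here reports one fixed vector.

In this paper, we answer the question for every number $m$ of resources and every number $q$ of {\it optional} resources, which are those for which a demand may be zero.
\begin{itemize}
\item For $n\geq 6$ agents, SI, DPO and SP are compatible if and only if $q\leq 2$ (Theorems 1, 5 and 6). If $q\geq 3$, then under any mechanism satisfying SI and DPO, some agent can multiply its utility by almost $n-4$. It does so by an arbitrarily small relative change in one coordinate of its report.
\item For $n\geq 125$, all four properties of dynamic DRF can be kept if and only if $q\leq 1$ or $m\leq 2$ (Theorems 2 and 5).
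\item If $q\geq 5$, a mechanism satisfying DPO and SP cannot guarantee more than $25/\sqrt n$ times the equal share (Theorem 3).
\item For every $q$, SI and SP are compatible with a relaxation of DPO that asks for utilization $1/4$ in place of saturation (Theorem 7). If $q\geq 5$ and $n\geq 131$, utilization $7/8$ is impossible (Theorem 4).
\end{itemize}

Our starting point is an observation used in the proof of \cite[Theorem 2]{Li15}: a newcomer whose dominant resource is already saturated gets only its equal share. We use such newcomers repeatedly to hold all agents but one in place. DPO then dictates what the remaining agent receives. With three optional resources, three agents can be made to move in turn, so that a small change in one agent's report comes back to it greatly amplified.

Section 2 defines the model. Section 3 proves the impossibility results, and Section 4 constructs the mechanisms. Section 5 lists the questions that remain.

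\section{Dynamic Fair Allocation with Zero Demands}

There are $n$ agents and $m$ divisible resources. We measure each resource so that it has $n$ units. Thus our quantities are $n$ times those of \cite{Kash14,Li15}. A known set $O$ of $q$ resources is optional. A {\it demand vector} is a vector $\bd\in[0,1]^m$ with $\max_r d_r=1$ and $d_r>0$ for all $r\notin O$. Both true and reported demands have this form. The positive model is the case $q=0$, and unrestricted demands are the case $q=m$. An agent {\it demands} the resources in its {\it support} $S(\bd)=\{r:d_r>0\}$, and its utility for a bundle $\mathbf z$ is
\[
u_{\bd}(\mathbf z)=\min_{r\in S(\bd)} z_r/d_r .
\]

Agent $k$ arrives at step $k$ and reports $\bd_k$. Knowing $n$ and $\bd_1,\ldots,\bd_k$, the mechanism chooses a bundle $\bA_i^k$ for each $i\leq k$, subject to
\begin{equation}\label{feas}
\sum_{i\leq k}A^k_{ir}\leq k \quad\text{for all } r,\qquad \bA_i^k\geq \bA_i^{k-1}\quad\text{for all } i<k .
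\end{equation}
Define the {\it share} of agent $i$ and the {\it slack} of resource $r$ by
\[
x_i^k=u_{\bd_i}(\bA_i^k),\qquad f_r^k=k-\sum_{i\leq k}x_i^kd_{ir}.
\]
Shares never decrease, $x_i^k\leq k$, and $f^k_r\geq 0$. We write $\bff^k$ for the vector of slacks, and call $r$ {\it saturated} if $f_r^k=0$. The following properties from \cite{Kash14} are required at every step $k$ and for all reports.
\begin{itemize}
\item SI: $x_i^k\geq 1$ for every $i\leq k$.
\item DPO: no allocation of at most $k$ units of each resource among the present agents Pareto dominates $\bA^k$.
\item SP: with the other reports fixed, no agent $i\leq k$ can increase its true utility at step $k$ by a false report.
\item DEF: if agent $i$ strictly prefers $\bA^k_j$ to $\bA^k_i$, then $j<i$ and $\bA_j^k=\bA_j^{i-1}$.
\end{itemize}
DPO holds if and only if {\it every present agent demands a saturated resource}. Indeed, an agent that demands none can be given a larger share at no cost to the others, and an agent that demands one cannot. We always use DPO in this form.

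Under SI, the capacity $k$ in (\ref{feas}) already follows from the total capacity $n$, because the remaining agents may all report $(1,\ldots,1)$. Also, feasible shares sum to at most $mk$. Hence, as in \cite{Li15}, every mechanism satisfying SI is $1/m$-competitive for the sum and for the minimum of the shares.

When discussing a manipulation, we compare a {\it truthful run} with a {\it lying run}, in which one agent replaces its true demand $\bd$ by $\hat\bd$. If it obtains share $\hat x$, its true utility is at least
\begin{equation}\label{lambda}
\lambda\hat x,\qquad\text{where } \lambda=u_{\bd}(\hat\bd)\leq 1 .
\end{equation}
Equality holds if the mechanism is {\it non-wasteful}, that is, if always $\bA_i^k=x_i^k\bd_i$. Our mechanisms are non-wasteful, but the impossibility results do not assume this.

\section{Incentive Ratios Analysis}

The {\it incentive ratio} of a mechanism is the supremum, over all instances, agents, reports and steps, of the agent's true utility in the lying run divided by its utility in the truthful run. SP means that the ratio is $1$. Under SI it is at most $n$.

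The examples below list only three or five resources. If there are more, every agent demands $1/(2n)$ of each further resource in both runs. At step $k$, the shares use at most $k^2/(2n)\leq k/2$ units of such a resource, so it plays no role. The examples do not depend on the mechanism. Therefore the results also hold for the expected utilities of randomized mechanisms, provided that the hypotheses other than SP hold with probability one.

Say that step $k$ {\it locks} resource $r$ if $f_r^{k-1}=0$ and $d_{kr}=1$.

\vspace{2mm}\noindent {\bf Lemma 1.} Assume SI and DPO, and let step $k$ lock $r$. Then $r$ stays saturated, $x_k^k=1$, and no earlier agent that demands $r$ changes its share. If exactly one earlier agent $p$ does not demand $r$, then its share increases by $u_{\bd_p}(\bff^{k-1}+\mathbf 1-\bd_k)$.\\
{\bf Proof.} Only one unit of $r$ is available, and SI gives it to agent $k$. This proves the first assertion. If $p$ gains $\Delta$, then $\bff^k=\bff^{k-1}+\mathbf 1-\bd_k-\Delta\bd_p$. This vector is nonnegative, and by DPO it vanishes somewhere on $S(\bd_p)$. These two conditions determine $\Delta$. \q

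\subsection{Three optional resources}

\noindent {\bf Theorem 1.} Let $q\geq 3$ and $n\geq 6$. Every mechanism satisfying SI and DPO has incentive ratio at least $n-4$. In particular, no mechanism satisfies SI, DPO and SP.\\
{\bf Proof.} Let resources $1,2,3$ be optional. Fix $\eta\in(0,1/2)$, and put
\[
s=\frac1{2n},\qquad \epsilon=\frac{\eta s}{2n},\qquad h=s+\frac{\epsilon}{1-\epsilon}<1 .
\]
The reports are
\begin{gather*}
\bd_1=(1,0,1-\epsilon),\qquad \bd_2=(0,1,\epsilon),\qquad \bd_3=(y,1,0),\\
\bd_4=(1-h,1,1),\qquad \bd_5=\cdots=\bd_{n-1}=(1,\eta,1),\qquad \bd_n=(\tfrac12,1,1).
\end{gather*}
The true demand of agent 3 has $y=(1+\eta)s$, and its lie has $y=s$. For each of the three resources, exactly one agent does not demand it.

At step 2, both shares are at most $2$. An agent with share less than $2$ would demand no saturated resource. Hence $x_1^2=x_2^2=2$ and $\bff^2=(0,0,0)$.

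Step 3 locks resource 2. By Lemma 1, agent 3 gets share $1$, agent 1 gains $1-y$, and $\bff^3=(0,0,\epsilon+(1-\epsilon)y)$. Step 4 locks resource 2 again. Since $(1-\epsilon)h=\epsilon+(1-\epsilon)s\leq f^3_3$, agent 1 gains $h$, and
\begin{equation}\label{f4}
\bff^4=\big(0,\;0,\;(1-\epsilon)(y-s)\big).
\end{equation}
Each of the steps $5,\ldots,n-1$ locks resource 1. At these steps only agent 2 can gain, and each newcomer leaves $1-\eta$ units of resource 2.

In the truthful run, (\ref{f4}) gives $f_3^4=2n\epsilon(1-\epsilon)\geq n\epsilon$. This is enough for agent 2 to gain $1-\eta$ at each of these steps, so resource 2 stays saturated. Step $n$ then locks resource 2, and agent 3 ends with utility $1$.

In the lying run, (\ref{f4}) gives $f_3^4=0$. Agent 2 gains nothing, and
\[
\bff^{n-1}=\big(0,\;(n-5)(1-\eta),\;0\big).
\]
Step $n$ locks resource 3. By Lemma 1, agent 3 gains
\[
\min\{1/(2s),\,(n-5)(1-\eta)\}=(n-5)(1-\eta).
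\]
By (\ref{lambda}), its true utility is at least $\big(1+(n-5)(1-\eta)\big)/(1+\eta)$, which tends to $n-4$ as $\eta\to0$. \q

\vspace{2mm}
The lie does not change the support of agent 3, and it pays at the last step. So Theorem 1 holds even if supports are public and agents care only about the final allocation.

\subsection{Dynamic envy-freeness}

With DEF, two optional resources suffice, because envy can force a move that DPO alone does not.

\vspace{2mm}\noindent {\bf Theorem 2.} Let $q\geq 2$, $m\geq 3$ and $n\geq 125$. No mechanism satisfies SI, DPO, SP and DEF.\\
{\bf Proof.} Let resources 1 and 2 be optional. The first 125 reports are as follows.
\begin{center}\small
\begin{tabular}{ccccccc}
\hline
1 & 2 & 3--18 & 19--44 & 45 & 46--61 & 62--125\\
\hline
$(0,1,\frac12)$ & $(1,0,y)$ & $(\frac12,1,\frac12)$ & $(1,\frac12,1)$ & $(0,1,1)$ & $(1,1,\frac12)$ & $(\frac12,1,1)$\\
\hline
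\end{tabular}
\end{center}
The true demand of agent 2 has $y=1/2$, and its lie has $y=1/4$. Assume SI, DPO and DEF.

As before, $x_1^2=x_2^2=2$, so $\bff^2=(0,0,1-2y)$. Steps 3--18 lock resource 2, and agent 2 gains $1/2$ at each of them. Thus $x_2^{18}=10$ and $\bff^{18}=(0,0,9-10y)$. Steps 19--44 lock resource 1, and agent 1 gains $\min\{13,\,2(9-10y)\}$ in total. This is $8$ in the truthful run and $13$ in the lying run. In both runs it saturates resource 3. Step 45 locks resource 3, which all agents demand. Hence $\bff^{45}=(1,5,0)$ in the truthful run, and $\bff^{45}=(1,0,0)$ in the lying run.

In the lying run, steps 46--125 lock resource 2, so only agent 2 can gain. These newcomers leave $32$ units of resource 1 and $8$ units of resource 3. By DPO, agent 2 gains $\min\{33,\,8/y\}=32$. Its share at step 125 is $42$, and its true utility is at least $21$.

Now consider the truthful run. Measure gains from step 45, without counting the first unit of share of a newcomer. At step 61, the gains can use at most $(1,5,8)$ of the three resources. Agents 1 and 45 together gain at most $5$, because of resource 2. All other agents have demand at least $1/2$ for resource 1, so together they gain at most $2$. The gains therefore use at most $7$ units of resource 3, which is not saturated. By DPO for agent 1, resource 2 is saturated. Hence agents 1 and 45 together gain at least $3$.

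If agent 1 gains nothing, then agent 45 gains at least $3$. Otherwise DEF forbids agent 45 to envy agent 1, so $x_{45}^{61}\geq x_1^{61}/2\geq 5$, and again agent 45 gains at least $3$. Thus agent 45 uses at least $3$ of the $8$ units of resource 3. Agents 62--125 leave none of this resource, so $x_2^{125}\leq 10+5/y=20$. The lie is profitable. \q

\subsection{Approximate sharing incentives}

For $0<\beta\leq 1$, say that a mechanism satisfies {\it $\beta$-SI} if always $x_i^k\geq\beta$. Without any such guarantee, DPO and SP are compatible. Let the agents, in order of arrival, take the largest possible shares $y_i$ out of one unit of each resource, and set $x_i^k=ky_i$. This may leave agents with nothing. The next theorem shows that something close to this is unavoidable. It is similar in spirit to a result of Serizawa and Weymark \cite{Serizawa03} for static exchange economies with classical preferences.

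\vspace{2mm}\noindent {\bf Theorem 3.} Let $q\geq 5$. Every mechanism satisfying $\beta$-SI and DPO has incentive ratio at least $\beta\sqrt n/25$. In particular, if it is SP, then $\beta\leq 25/\sqrt n$.\\
{\bf Proof.} We may assume that $\beta\sqrt n>25$. Put
\[
L=\sqrt n/\beta,\qquad T_1=\lceil 4/\beta\rceil,\qquad T_2=\lceil L\rceil,\qquad K=n-T_1-T_2-3 .
\]
Then $25<L<n/25$ and $T_1\leq 5/\beta\leq L/5$. Hence $T_1+T_2+3\leq 2L$ and $K>23L$. On five optional resources, the agents arrive in the following order.
\begin{center}
\begin{tabular}{ll}
\hline
$K$ agents & $(1,1,1,0,0)$\\
agent $M$ & $(0,1/\sqrt n,y,1,0)$\\
$T_1$ agents & $(1,0,0,0,0)$\\
agent $P$ & $(0,0,4/n,1,1)$\\
agent $Q$ & $(0,0,0,0,1)$\\
$T_2$ agents & $(1,0,0,0,0)$\\
\hline
\end{tabular}
\end{center}
The true demand of $M$ has $y=0$, and its lie has $y=2/\sqrt n$. Thus $\lambda=1$ in (\ref{lambda}). Agent $P$ arrives at step $p=K+T_1+2$.

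For $k\geq K$, let $w^k=k-\sum_{i\leq K}x_i^k$. DPO gives $w^K=0$. If $j$ agents with demand $(1,0,0,0,0)$ are present at step $k$, then the capacity of resource 1 and irrevocability give
\[
\beta j\leq w^k\leq k-K .
\]
Taking the share of an absent agent to be zero, we have
\begin{equation}\label{slacks}
f_2^k=w^k-x_M^k/\sqrt n,\qquad f_3^k=w^k-yx_M^k-4x_P^k/n .
\end{equation}
In particular, $x_M^p\leq (T_1+2)\sqrt n\leq 7L$ in both runs.

Consider step $p$ of the truthful run. Since $M$ holds some of resource 4, we have $x_P^p<p\leq n$. So resource 5 is not saturated, and $f_3^p>\beta T_1-4\geq0$. By DPO for $P$, resource 4 is saturated. Only $T_2+1$ more units of it become available, and therefore
\[
x_M^n\leq 7L+T_2+1\leq 9L .
\]

In the lying run, (\ref{slacks}) gives $f_2^k>f_3^k\geq 0$ whenever $M$ is present. At step $p-1$, resource 4 is not saturated, because $7L<K$. By DPO for $M$, resource 3 is saturated at that step. Two steps later, $P$ holds at most two units of it, so $x_P^{p+1}\leq n/2$. By DPO for $Q$, resource 5 is saturated at step $p+1$. It follows that $x_P^n\leq n/2+T_2$.

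At step $n$, DPO for $M$ requires resource 3 or resource 4 to be saturated. In the first case,
\[
2x_M^n/\sqrt n=w^n-4x_P^n/n\geq\beta(T_1+T_2)-4\geq\sqrt n ,
\]
so $x_M^n\geq n/2$. In the second case, $x_M^n=n-x_P^n\geq n/2-2L$. In both cases $x_M^n\geq 9n/25$. The ratio between the two runs is at least $n/(25L)=\beta\sqrt n/25$. \q

\subsection{Approximate dynamic Pareto optimality}

The {\it utilization} of resource $r$ at step $k$ is $\frac1k\sum_{i\leq k}x_i^kd_{ir}$. Say that a mechanism satisfies {\it $\alpha$-DPO} if, at every step, every present agent demands a resource with utilization at least $\alpha$. Thus $1$-DPO is DPO. A small relaxation of this kind does not remove the conflict.

\vspace{2mm}\noindent {\bf Theorem 4.} Let $q\geq 5$ and $n\geq 131$. No mechanism satisfies SI, SP and $\frac78$-DPO.\\
{\bf Proof.} On five optional resources, the first 131 reports are as follows.
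\begin{center}\small
\begin{tabular}{ccccc}
\hline
1--64 & $M=65$ & $P=66$ & $Q=67$ & 68--131\\
\hline
$(1,0,0,0,0)$ & $(0,1,y,\frac13,0)$ & $(0,0,1,\frac23,1)$ & $(0,0,0,0,1)$ & $(1,0,0,1,1)$\\
\hline
\end{tabular}
\end{center}
The true demand of $M$ has $y=0$, and its lie has $y=1$, so $\lambda=1$. Assume SI and $\frac78$-DPO. At step 131, the total share of agents 68--131 lies between $64$ and $67$, by SI and the capacity of resource 1. Hence $M$, $P$ and $Q$ together use at most $67$ units of each of resources 4 and 5.

In the truthful run, apply $\frac78$-DPO to $P$ at step 66. If it holds through resource 3 or 5, then $P$ uses at least $\frac23\cdot\frac78\cdot66$ units of resource 4. If it holds through resource 4, then $P$ uses at least $(\frac78-\frac13)\cdot66$ units, since $x_M^{66}\leq66$. Both amounts are at least $35.75$. Thus $x_M^{131}\leq3(67-35.75)<94$.

In the lying run, resource 4 has utilization at most $1/3$ at step 65, so $x_M^{65}\geq\frac78\cdot65$. Resource 3 then gives $x_P^{67}\leq10.125$. The condition for $Q$ gives $x_Q^{67}\geq\frac78\cdot67-10.125=48.5$. Resource 5 now gives $x_P^{131}\leq18.5$. At step 131, at least $\frac78\cdot131=114.625$ units of one of the resources $2,3,4$ are used. Therefore
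\[
x_M^{131}\geq\min\Big\{114.625-18.5,\;\;3\big(114.625-67-\tfrac23\cdot18.5\big)\Big\}>96 ,
\]
and the lie is profitable. \q

\section{Strategyproof Mechanisms}

We now match Theorems 1 and 2, and then treat any number of optional resources. Our first two mechanisms give each newcomer share $1$ and then {\it raise}, that is, strictly increase, the shares of some agents. Such a mechanism satisfies SI. In this section, hats mark quantities in the lying run.

\vspace{2mm}\noindent {\bf Lemma 2.} Consider a non-wasteful mechanism of this form that satisfies DPO. Suppose that agent $i$, with true support $S$, has a profitable lie with support $\hat S$. Let $k$ be the first step at which the lie is profitable. Then
\begin{itemize}
\item[(a)] $S\subseteq\hat S$, $\hat x_i^k>x_i^k$, and $i$ is raised at step $k$ of the lying run;
\item[(b)] some agent $j\neq i$ whose support meets $S$ has $x_j^k>\hat x_j^k$, and is raised at one of the steps $i,\ldots,k$ of the truthful run.
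\end{itemize}
{\bf Proof.} We have $\lambda\hat x_i^k>x_i^k\geq1$. So $0<\lambda\leq1$, which gives $S\subseteq\hat S$ and $\hat x^k_i>x_i^k$. If $i$ were not raised at step $k$, then either $k=i$ and $\hat x_i^k=1$, or the lie was already profitable at step $k-1$. This proves (a).

By DPO, some $r\in S$ is saturated at step $k$ of the truthful run. Agent $i$ holds strictly more of $r$ in the lying run, so another agent $j$ holds strictly less. The runs agree before step $i$, and newcomers start with share $1$. Hence $j$ was raised in the truthful run at one of the steps $i,\ldots,k$. \q

\subsection{Nested supports}

If $q\leq1$ or $m\leq2$, any two supports are nested or disjoint. At a given step, call the support of a present agent {\it minimal} if it strictly contains the support of no present agent. Distinct minimal supports are disjoint.

The {\it layered DRF mechanism} first gives the newcomer share $1$. Then, for each minimal support $S$, it raises the lowest shares among the agents with support $S$ at a common rate, until a resource in $S$ is saturated. On positive demands this is the dynamic DRF mechanism of \cite{Kash14}. It has the following property.
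\begin{itemize}
\item[$(*)$] An agent raised at some step has a minimal support, and ends that step with the lowest share among the agents with this support.
\end{itemize}

\noindent {\bf Theorem 5.} If $q\leq1$ or $m\leq2$, layered DRF satisfies SI, DPO, SP and DEF. The same holds on any domain of demands in which every two supports are nested or disjoint.\\
{\bf Proof.} Write $S_j=S(\bd_j)$. Every present support contains a minimal one, so DPO holds.

Suppose that $i$ envies $j$ at step $k$. Then $S_i\subseteq S_j$ and $x_j^k>x_i^k\geq1$. Let $l\leq k$ be the last step at which $j$ was raised. If $l\geq i$, then $(*)$ gives $S_i=S_j$ and $x_j^k=x_j^l\leq x_i^l\leq x_i^k$, a contradiction. So $j\leq l<i$, which proves DEF.

Suppose that SP fails, and take $i,j,k$ from Lemma 2. Let $l\in\{i,\ldots,k\}$ be the last step up to $k$ at which $j$ is raised in the truthful run. At that step $S_j$ is minimal, and it meets $S$. Hence $S_j\subseteq S\subseteq\hat S$. As $\hat S$ is minimal at step $k$ of the lying run, the three supports are equal. Applying $(*)$ in both runs, we obtain
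\[
x_j^k=x_j^l\leq x_i^l\leq x_i^k<\hat x_i^k\leq\hat x_j^k ,
\]
which contradicts Lemma 2(b). \q

\subsection{Two optional resources}

Let $O=\{1,2\}$ and $m\geq3$. The {\it type} of an agent is the intersection of its reported support with $O$. The {\it leader} of a type is the first agent of that type, and $\ell_r$ denotes the leader of type $\{r\}$. The leaders $\ell_1$ and $\ell_2$ compete for the non-optional resources. We serve them in the order in which their optional resources became available, so that neither gains by delaying the other. Moving agents along a common parameter is a device also used in static egalitarian rules \cite{LiXue13}.

At step $k$, the {\it clock mechanism} gives the newcomer share $1$ and applies one of three rules.

\vspace{1mm}
{\bf Rule 1.} If all present agents have type $O$, raise agent 1 until a resource is saturated.

{\bf Rule 2.} If type $\{1\}$ or $\{2\}$ is present and type $\emptyset$ is not, only $\ell_1$ and $\ell_2$ may be raised. For each present leader $\ell_r$ and each integer $0\leq l\leq k$, let
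\[
c_r(l)=\begin{cases}0, & l<\ell_r,\\[1mm] l-\displaystyle\sum_{j\leq l,\;j\neq\ell_r}x_j^ld_{jr}, & l\geq\ell_r .\end{cases}
\]
The other leader does not demand $r$, so $c_r(k)$ is known before anyone is raised. Interpolate $c_r$ linearly on $[0,k]$. At {\it clock value} $t$, leader $\ell_r$ has share
\[
\max\{1,\;c_r(t)/d_{\ell_rr}\}.
\]
Use the largest $t_k\in[0,k]$ for which the shares respect the capacities at step $k$.

{\bf Rule 3.} If type $\emptyset$ is present, raise its leader until a resource that it demands is saturated.

\vspace{2mm}\noindent {\bf Theorem 6.} If $q=2$ and $m\geq3$, the clock mechanism satisfies (\ref{feas}), SI, DPO and SP.\\
{\bf Proof.} Rules 1, 2 and 3 govern consecutive, possibly empty, intervals of steps, in this order. Under Rule 2 we have $c_r(\ell_r)\geq1$, and $c_r(l)-c_r(l-1)=1-d_{lr}\geq0$ for $l>\ell_r$. So $c_r$ is nondecreasing. At the first step under Rule 2, the only leader of a singleton type is the newcomer, and $t=0$ is feasible. At a later step $k$ under Rule 2, the value $t_{k-1}$ keeps all old shares and gives the newcomer share $1$, so it is feasible. Hence $t_k$ exists, the clock never goes back, and (\ref{feas}) holds.

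Rules 1 and 3 saturate a resource that all present agents demand. Under Rule 2, every $t\leq k$ respects the capacities of resources 1 and 2, because $\max\{d_{\ell_rr},c_r(t)\}\leq c_r(k)$. So if $t_k<k$, a non-optional resource is saturated. If $t_k=k$, then $r$ is saturated for each present leader $\ell_r$, and every present agent demands such a resource. This proves DPO.

Suppose that SP fails, and take $i,j,k$ from Lemma 2. The reported type of $i$ contains its true type. We distinguish three cases.

{\bf Case 1.} The reported type is $O$. Since $i$ is raised at step $k$ of the lying run, $i=1$ and agents $2,\ldots,k$ have type $O$. None of these agents is raised in the truthful run, which contradicts Lemma 2(b).

{\bf Case 2.} The true type is $\emptyset$. No agent before $i$ has type $\emptyset$, since otherwise $i$ could not be raised in the lying run. So from step $i$ on, only $i$ is raised in the truthful run. This contradicts Lemma 2(b).

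{\bf Case 3.} Both types are $\{r\}$. Then $i=\ell_r$, Rule 2 governs steps $i,\ldots,k$ in both runs, and $j$ is the leader of the other singleton type. The functions $c_1$ and $c_2$ are the same in both runs: $c_r$ omits agent $i$, and $i$ does not demand the other optional resource. Thus $x_j^k>\hat x_j^k$ implies $t_k>\hat t_k$. Since $\hat x_i^k>1$, agent $i$ holds exactly $c_r(\hat t_k)$ units of $r$ in the lying run. Its true utility there is at most $c_r(\hat t_k)/d_{ir}\leq c_r(t_k)/d_{ir}\leq x_i^k$. The lie is not profitable, a contradiction. \q

\subsection{Any number of optional resources}

In Section 3, a lie pays because resources left over at one step must be handed out later. We prevent this by dividing the supply into batches that never exchange leftovers. The batch sizes double, as is usual in online algorithms \cite{Borodin}.

Let $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\ldots,2^j\}$ for $j\geq1$. Batch $j$ consists of $|I_j|$ units of each resource. In the {\it batched DRF mechanism}, the share of an agent is the sum of its shares in the batches. Batch $j$ is allocated as follows.
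\begin{enumerate}
\item Each agent in $I_j$ receives share $1$ on arrival.
\item At step $2^j$, the batch is {\it opened}. Let $b_i=1$ for $i\in I_j$, and $b_i=0$ for the earlier agents. A level $t$ rises from $0$, and each agent $i\leq2^j$ has share $\max\{b_i,t\}$ until it is frozen. An agent is frozen as soon as a resource that it demands is exhausted in this batch.
\item Each later agent, on arrival, takes the largest possible share of what remains in the batch.
\end{enumerate}

\noindent {\bf Theorem 7.} For all $n$, $m$ and $q$, batched DRF satisfies (\ref{feas}), SI, SP and $\frac14$-DPO.\\
{\bf Proof.} SI and irrevocability are immediate. Let $2^j\leq k<2^{j+1}$. The opened batches contain $2^j$ units of each resource, and at most $k-2^j$ units of batch $j+1$ have been assigned. So (\ref{feas}) holds. Every present agent demands a resource that is exhausted in batch $j$. At least $|I_j|\geq2^{j-1}>k/4$ units of this resource are used, which proves $\frac14$-DPO.

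Let agent $i$ have true demand $\bd$ and report $\hat\bd$, with supports $S$ and $\hat S$. By (\ref{lambda}), it suffices to show that its shares $y$ and $\hat y$ in any one batch satisfy $\lambda\hat y\leq y$. For an unopened batch this follows from $\lambda\leq1$. If $i$ arrives after the batch is opened, it finds the same remainder $\mathbf z$ in both runs. Then $\lambda\hat y\bd\leq\hat y\hat\bd\leq\mathbf z$, so $\lambda\hat y\leq u_{\bd}(\mathbf z)=y$.

If $i$ is present at the opening, we adapt the argument for static DRF \cite{Parkes15}. Suppose that $\lambda\hat y>y$, and let $t$ and $\hat t$ be the levels at which $i$ is frozen. Then $S\subseteq\hat S$ and $\hat y>y$, so $\hat t>t$.

We claim that the other agents have the same shares in both runs up to level $t$. Otherwise, there is a first level $t'<t$ at which one of them is frozen in exactly one run. Their shares still agree at $t'$, and some resource $r$ is exhausted at $t'$ in exactly one run. We have $r\in\hat S$, because the loads agree outside $\hat S$. Since $t'<\hat t$, the run in which $r$ is exhausted is the truthful one. Since $t'<t$, we have $r\notin S$. But then the load on $r$ is at least as large in the lying run, a contradiction. This proves the claim.

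At level $t$, some $r\in S$ is exhausted in the truthful run. In the lying run, the other agents end with at least as much of $r$, and $i$ ends with $\hat y\hat d_r\geq\lambda\hat yd_r>yd_r$. This exceeds the size of the batch. Hence $\lambda\hat y\leq y$. \q

\section{Conclusion and Future Work}

We have settled the question of \cite{Kash14} on zero demands. For $n\geq6$, SI, DPO and SP are compatible exactly when at most two resources are optional. Beyond this threshold, every mechanism satisfying SI and DPO has incentive ratio between $n-4$ and $n$. For $n\geq125$, DEF can be added exactly when $q\leq1$ or $m\leq2$. For $q\geq5$ and large $n$, relaxing SI and SP by constant factors does not remove the conflict, but relaxing DPO to $\frac14$-DPO does.

The bounds for the relaxations are not known to be tight. For $q\geq5$ and $n\geq131$, the best utilization compatible with SI and SP lies between $1/4$ and $7/8$, and we have not determined it. We also do not know whether DPO and SP allow some positive guarantee $\beta(n)$ in general, or whether Theorems 3 and 4 extend to three or four optional resources.

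\end{document}
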